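# Optimal Relative Error Guarantees for Combining Feature Selection and Feature Extraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid low rank representation approximates a matrix with $r_1$ of its own columns and $r_2$ arbitrary vectors. He et al. (2019) compute it by a best-first search that has an additive error bound and may take as long as exhaustive search. We give a relative error bound together with a bound on the search effort. Let $r=r_1+r_2$, and let $n$ be the number of columns. For every $0\le t\le r_1$ our search is within the factor $\rho_t=\sqrt{(r+1-t)/(r_2+1)}$ of the optimum. In the Frobenius norm, the nuclear norm, and all Schatten $p$-norms with $p\le2$, it evaluates $O(n^t+r_1n)$ nodes. Under the Exponential Time Hypothesis this is the exact limit of polynomial time: the factor $\rho_t$ is attainable if and only if $t$ is bounded. A second algorithm finds one selection with a relative guarantee in all unitarily invariant norms. Under the same hypothesis, when $r_2\ge r_1$ this guarantee is optimal for each norm up to an absolute constant.

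## 1 Introduction

Dimensionality reduction replaces the features of a dataset with a few features from which the data can be approximately recovered. Features selected from the data are easy to interpret, while features constructed freely are more accurate. We study representations that use both kinds, and ask how close an efficient algorithm can come to the best one.

The data is a real $m\times n$ matrix $X$ whose columns are the features. For an index set $S$ we write $X_S$ for the corresponding columns. The Hybrid Low Rank (**HLR**) problem asks for the minimum

$$e^*=\min_{S,A_1,V,A_2}\Theta(X-X_SA_1-VA_2),\tag{1}$$

where $|S|=r_1$, the matrix $V$ has $r_2$ columns, and $\Theta$ is an error criterion. We assume $r_1\ge1$ and $r=r_1+r_2\le n$. The error of a computed solution is denoted by $e^{**}$.

### 1.1 Previous work and the current state of the art

**Feature extraction.** The truncated SVD gives the best rank $r$ approximation. Its error $E_{\rm FE}(X,r)$ is a lower bound on $e^*$. Golub, Hoffman, and Stewart (1987) solved the variant in which given columns must be kept. Thus the only difficulty in (1) is the choice of $S$.

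**Feature selection.** The case $r_2=0$ is the Column Subset Selection Problem. It is NP-hard (Shitov 2021), and has no approximation scheme under the Unique Games Conjecture (Çivril 2014). In the Frobenius norm the error $\sqrt{r+1}\,E_{\rm FE}$ is attainable in polynomial time, and this factor is sharp as a comparison with $E_{\rm FE}$ (Deshpande et al. 2006; Deshpande and Rademacher 2010). Faster algorithms are due to Osinsky (2023) and to Cortinovis and Kressner (2024). See Epperly, Kressner, and Nakatsukasa (2026) for a survey. Sharpness relative to $E_{\rm FE}$ does not determine what is attainable relative to $e^*$.

**Hybrid low rank representation.** He et al. (2019), building on Arai et al. (2016), search over subsets with the heuristic $f+\epsilon u$. Here $f$ and $u$ are lower and upper bounds on the best error below a node. Their main theorem states that

$$e^{**}\le e^*+\epsilon\,(u_{\max}-e^{**}),\tag{2}$$

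where $u_{\max}$ is the largest $u$ left in the fringe. Its *a priori* form is $e^{**}\le e^*+\epsilon E_{\rm FE}(X,r_2)$. Wan and Schweitzer (2021) apply a similar search to selection from a separate dictionary.

A relative bound for the HLR is implicit in Osinsky (2023). If his algorithm is stopped after $r_1$ steps, the proof of his Theorem 1 gives the factor $\sqrt{(r+1)/(r_2+1)}$ in the Frobenius norm and $\sqrt{1+r_1(n-r)/(r_2+1)}$ in the spectral norm.

### 1.2 Our results

Define

$$\rho_k=\sqrt{\frac{r+1-k}{r_2+1}},\qquad \rho_0>\rho_1>\dots>\rho_{r_1}=1.\tag{3}$$

**The algorithm.** We keep the search graph and the function $f$ of He et al., and multiply $f$ by a weight that depends on the depth. The weights come from (3). They are chosen so that the search never backtracks once it picks a node of a prescribed depth $t$.

**The main contributions.**

- The guarantee $e^{**}\le\rho_te^*$ for every unitarily invariant criterion. For Schatten norms with $p\le2$ it needs $O(n^t+r_1n)$ node evaluations (Theorem 1). In contrast, the heuristic $f+\epsilon u$ has unbounded relative error for every $\epsilon>0$ (Section 2.1).
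- A lower bound with exactly the same factor. Under the Exponential Time Hypothesis (**ETH**), every factor below $\rho_t$ requires time $N^{\Omega(\sqrt t/\log t)}$ on inputs of $N$ bits, for all $r_1>t$ and all $r_2$ (Theorem 3). This determines the best polynomial time factor up to the constant $t$ in (3).
- An algorithm whose single output has a relative guarantee in every unitarily invariant norm (Theorem 2). For $r_2\ge r_1$ a lower bound matches it, norm by norm, up to an absolute constant (Theorem 4). In the spectral norm the factor is then of order $\sqrt{n/r}$.

## 2 Hybrid Low Rank representations

We write $\|\cdot\|$ for the spectral norm, $A^+$ for the pseudoinverse, $[A|B]$ for concatenation, and $\mathbf e_j$ for the standard unit vectors.

An *error criterion* $\Theta$ is a function of the singular values, padded with zeros, that is nondecreasing in each of them and is homogeneous of degree one. We normalize it so that $\Theta(A)=\|A\|$ when $A$ has rank one. It follows that

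$$\|A\|\le\Theta(A),\qquad \Theta(CAD)\le\|C\|\,\Theta(A)\,\|D\|.$$

Every unitarily invariant norm is a criterion, and so is the Schatten quasi-norm with $0<p<1$.

We call $\Theta$ *concave* if, for some $p>0$, the value $\Theta(A)^p$ is a concave function of $AA^T$. The Schatten criteria with $0<p\le2$ are concave, since $M\mapsto\operatorname{tr}M^{p/2}$ is concave on positive semidefinite matrices.

For $|S|\le r_1$, He et al. define

$$f(S)=\min_{A_1,V,A_2}\Theta(X-X_SA_1-VA_2),\quad V\text{ has }r-|S|\text{ columns}.\tag{4}$$

Their function $u(S)$ is the same minimum with $r_2$ columns in $V$. If $|S|=r_1$, both equal the error of the selection $S$.

### 2.1 The additive bound gives no relative bound

Fix $\epsilon>0$. Take $r_1=2$, $r_2=0$, the Frobenius norm, and

$$X=\begin{pmatrix}L&L&\delta L\\1&-1&0\\0&0&\delta\theta\end{pmatrix},\qquad 0<\theta<1.$$

As $L\to\infty$ and $\delta\to0$ we have

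$$u(\{1\}),\,u(\{2\})\to2,\qquad u(\{3\})\to\sqrt{2+2\theta^2},\qquad f(\{3\})\to\sqrt2\,\theta.$$

The errors of $\{1,3\}$ and $\{2,3\}$ tend to $2\theta/\sqrt{1+\theta^2}$.

If $\theta$ is small enough, the limiting values of $f+\epsilon u$ at $\{3\}$, $\{1,3\}$, and $\{2,3\}$ are below $2\epsilon$. Those at $\{1\}$ and $\{2\}$ are at least $2\epsilon$. The search therefore returns $\{1,3\}$ or $\{2,3\}$. Since the error of $\{1,2\}$ is $\delta\theta$, the ratio $e^{**}/e^*$ tends to infinity.

## 3 HLR by heuristic search

### 3.1 The subsets graph and the search algorithm

The nodes are the index sets of size at most $r_1$, and the depth of a node is its size. A child is obtained by adding one index. The goals are the nodes of depth $r_1$. Figure 1 shows the search, which differs from that of He et al. only in the heuristic $f'$.

```
Input: X, r1, r2, and an integer t with 0 ≤ t ≤ r1.
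Output: a selection S of r1 columns.
1  Put the empty subset in the fringe.
2  Remove from the fringe a node S with the smallest f'(S).
   In a tie prefer the deeper node.
3  If |S| = r1, return S.
4  Expand S: add to the fringe each child not generated before.
5  Go to 2.
```

Figure 1: The best-first search.

### 3.2 The heuristic function

We use

$$f'(S)=\rho_{\max(|S|,\,t)}\;f(S).\tag{5}$$

At a goal, $f'(S)=f(S)$. The following known facts show how $f$ is computed and why it is a lower bound.

**Proposition 1:** Let $Y$ consist of the columns of $X$ outside $S$, projected on the orthogonal complement of the span of $X_S$. Then $f(S)=E_{\rm FE}(Y,r-|S|)$. The function $f$ is nondecreasing along any path.

**Proof:** Projecting the residual in (4) and deleting the columns in $S$ cannot increase $\Theta$. The result is $Y$ minus a matrix of rank at most $r-|S|$. Conversely, $X$ is the sum of a matrix $X_SA$ and of $Y$ padded with zero columns, so every such approximation of $Y$ is available in (4). The truncated SVD minimizes all singular values of the residual simultaneously, so it is optimal for every criterion. Finally, passing to a child only fixes one of the free columns of $V$. ■

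## 4 The variants of the algorithm

**The weighted search.** With $t=r_1$ the search is the optimal algorithm of He et al. With $t=0$ and a concave criterion it is greedy. Intermediate values of $t$ trade time for accuracy.

**The Barrier HLR algorithm.** The spectral norm is not concave, and Theorem 4 will show that it admits no efficient guarantee independent of $n$. For general norms we use the algorithm in Figure 2. For a nonzero sequence $\tau_1\ge\tau_2\ge\dots\ge0$ define

$$\lambda_\tau=\frac1r\sum_{j>r}\tau_j^2,\qquad \Lambda_\tau=\frac{\Theta(I_{r_1})\sqrt{\lambda_\tau}}{\Theta(\operatorname{diag}\tau)}.\tag{6}$$

Let $\Lambda(n)$ be the maximum of $\Lambda_\tau$ over sequences of length $n$. For Schatten norms with $2\le p\le\infty$, Hölder's inequality gives

$$\Lambda(n)\le r_1^{1/p}\,r^{-1/2}\,n^{1/2-1/p}.$$

For $n\ge2r$ the constant sequence attains this bound within a factor $\sqrt2$.

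> 1. Let the rows of $Q$ be the top $r$ right singular vectors of $X$. Let $E=X-XQ^TQ$, and let $\tau$ list the singular values of $E$.
> 2. Set $\beta=\rho_0^2$, $\;\Gamma=EE^T+\lambda_\tau I$, $\;H=E^T\Gamma^+E$, and $Z=2\beta\,Q^TQ-H/(5\beta)$.
> 3. Use Lemma 3 to find $S$ with $|S|=r_1$ and $Z_{SS}\succ0$. Return $S$.

Figure 2: The Barrier HLR algorithm. It does not depend on $\Theta$.

### 4.1 Proofs

**Theorem 1:** Consider the search with the heuristic (5).

a. For every error criterion, $e^{**}\le\rho_t\,e^*$.

b. For a concave criterion, the search expands at most $\sum_{k<t}\binom nk+r_1-t$ nodes and evaluates $f$ at $O(n^t+r_1n)$ nodes. If $t=0$, then also $e^{**}\le\rho_0E_{\rm FE}(X,r)$.

**Theorem 2:** Barrier HLR uses one SVD, $r_1$ eigendecompositions, and $r_1$ maximizations of a concave function of one variable. For every unitarily invariant norm its output satisfies

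$$e^{**}\le5\rho_0^2\,(1+\Lambda(n))\,E_{\rm FE}(X,r)\le5\rho_0^2\,(1+\Lambda(n))\,e^*.$$

**Lemma 1:** Let $Y$ have at least $b$ columns. Let the rows of $Q$ be its top $b$ right singular vectors, and let $E=Y-YQ^TQ$. Suppose that $Q_J$ has independent columns, and put $B=E_JQ_J^+$ and $D=E-BQ$. Then

$$DD^T=EE^T+BB^T,$$

and $D=Y-Y_JA_1-VA_2$ for some $A_1,A_2$ and some $V$ with $b-|J|$ columns.

**Proof of Lemma 1:** The first claim follows from $EQ^T=0$ and $QQ^T=I$. For the second, put $F=YQ^T+B$. Then $D=Y-FQ$ and $FQ_J=Y_J$. Complete $Q_J$ to an invertible matrix $[Q_J|Q']$. Then $FQ=[Y_J|FQ']\,[Q_J|Q']^{-1}Q$, so we can take $V=FQ'$. ■

**Lemma 2:** For a concave criterion, every node $S$ of depth $k<r_1$ has a child $S'$ with $\rho_{k+1}f(S')\le\rho_kf(S)$.

**Proof of Lemma 2:** Write $\Theta(A)^p=\psi(AA^T)$ with $\psi$ concave. The function $\psi$ is nondecreasing in the semidefinite order. Take $Y$ from Proposition 1 and $b=r-k$ in Lemma 1, so that $f(S)=\Theta(E)$.

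For each $j\notin S$ with $Q_j\ne0$, Lemma 1 with $J=\{j\}$ gives

$$f(S\cup\{j\})^p\le\psi\!\left(EE^T+\frac{E_jE_j^T}{\|Q_j\|^2}\right).$$

Average these inequalities with the weights $\|Q_j\|^2/b$, whose sum is 1. The average argument of $\psi$ is at most $(1+1/b)EE^T$. By concavity, some child has $f(S')\le\sqrt{1+1/b}\,f(S)$. By (3), $\sqrt{1+1/b}=\rho_k/\rho_{k+1}$. ■

**Lemma 3:** For a symmetric matrix $Z$ with $I+Z\succ0$, let $\Phi(Z)=\operatorname{tr}Z(I+Z)^{-1}$. If $k\ge1$ and $\Phi(Z)>k-1$, then $Z$ has a positive definite $k\times k$ principal submatrix. It can be found with $k$ eigendecompositions and $k$ maximizations of a concave function of one variable.

**Proof of Lemma 3:** Choose $s\in[0,1]$ that maximizes the concave function $\Phi(sZ)$. Since $\Phi(0)=0<\Phi(Z)$, we have $s>0$, and the derivative at $s$ is nonnegative. Replace $Z$ with $sZ$. This preserves the hypotheses and does not affect the conclusion.

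Put $K=Z(I+Z)^{-1}$. The condition on the derivative becomes $\operatorname{tr}(K-K^2)\ge0$. Zero rows of $K$ contribute nothing to this trace, and $K\ne0$. Hence some index $i$ satisfies

$$0<(K^2)_{ii}\le K_{ii}.$$

Since $Z\succeq K$, also $Z_{ii}>0$. This proves the case $k=1$.

For $k>1$ put $z=Z\mathbf e_i$ and $Z'=Z-zz^T/Z_{ii}$. We have $Z_{ii}-z^T(I+Z)^{-1}z=K_{ii}>0$, so $I+Z'\succ0$. The Sherman–Morrison formula gives

$$\Phi(Z')=\Phi(Z)-\frac{(K^2)_{ii}}{K_{ii}}>k-2.$$

By induction there is a set $J$ of size $k-1$ with $Z'_{JJ}\succ0$. Row $i$ of $Z'$ is zero, so $i\notin J$. The matrix $Z'_{JJ}$ is the Schur complement of $Z_{ii}$ in the principal submatrix on $J\cup\{i\}$. That submatrix is therefore positive definite. ■

**Proof of Theorem 1:** a. Fix a path from the root to an optimal goal. Whenever Line 2 is reached, the first unexpanded node on this path is in the fringe. By Proposition 1 its $f'$ value is at most $\rho_te^*$. The returned goal has the smallest $f'$ value in the fringe, and that value is $e^{**}$.

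b. Consider the first time a node $S$ of depth $t$ is picked. No deeper node has been generated, so all children of $S$ are new. If $S$ is not a goal, Lemma 2 gives a child $S'$ with $f'(S')\le f'(S)$. Every older node in the fringe is shallower than $S'$ and has value at least $f'(S)$. Therefore the next node picked is a child of $S$.

The same argument applies at each later depth. Exactly one node is expanded at each of the depths $t,\dots,r_1-1$, which gives both counts. The $f'$ values do not increase during this descent. For $t=0$ this gives $e^{**}\le f'(\emptyset)=\rho_0E_{\rm FE}(X,r)$. ■

**Proof of Theorem 2:** The nonzero eigenvalues of $H$ are $\tau_j^2/(\tau_j^2+\lambda_\tau)$ for $\tau_j>0$. Each is at most 1, and those with $j>r$ sum to at most $r$. Thus $\operatorname{tr}H\le2r$. Since $HQ^T=0$ and $\beta\ge1$, we have $I+Z\succ0$ and

$$\Phi(Z)\ge r-\frac r{1+2\beta}-\frac{2r}{5\beta-1}>r-\frac r\beta>r-(r_2+1)=r_1-1.$$

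So Lemma 3 applies, and gives $S$ with $H_{SS}\prec10\beta^2Q_S^TQ_S$. In particular, $Q_S$ has independent columns.

The matrix $B=E_SQ_S^+$ then satisfies $B^T\Gamma^+B\preceq10\beta^2I$. Its columns lie in the range of $\Gamma$, so $BB^T\preceq10\beta^2\Gamma$. Hence

$$\sigma_j(B)\le\sqrt{10}\,\beta\,\big(\tau_j+\sqrt{\lambda_\tau}\big).$$

The rank of $B$ is at most $r_1$. Lemma 1 and the triangle inequality give

$$f(S)\le\Theta(E)+\Theta(B)\le(1+\sqrt{10}\,\beta)\,\Theta(E)+\sqrt{10}\,\beta\sqrt{\lambda_\tau}\,\Theta(I_{r_1}).$$

By (6), $\sqrt{\lambda_\tau}\,\Theta(I_{r_1})\le\Lambda(n)\Theta(E)$. The theorem follows, since $\Theta(E)=E_{\rm FE}(X,r)$. ■

### 4.2 *A priori* and *a posteriori* bounds

Given $\epsilon>0$, choose

$$t=\max\{0,\;r_1-\lfloor(2\epsilon+\epsilon^2)(r_2+1)\rfloor\}.$$

Then $\rho_t\le1+\epsilon$, so $e^{**}-e^*\le\epsilon e^*$. This is never larger than the *a priori* bound $\epsilon E_{\rm FE}(X,r_2)$ of He et al., and it can be arbitrarily smaller. If $r_2+1\ge r_1/(2\epsilon)$ then $t=0$, and for a concave criterion $r_1$ expansions suffice.

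He et al. also use the *a posteriori* bound $e^*\ge\min\{e^{**},f_{\min}\}$, where $f_{\min}$ is the smallest $f$ left in the fringe. It remains valid for our search. Here it always certifies the factor $\rho_t$ or better, because $e^{**}\le\rho_tf_{\min}$ at termination.

## 5 Optimality of the guarantees

ETH states that 3-SAT requires time exponential in the number of variables. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), it implies that for some $\xi>0$ there is no $O(2^{\xi\nu})$ time algorithm for 3-SAT, where $\nu$ is the number of variables plus twice the number of clauses.

In this section algorithms are deterministic, and inputs are rational and have $N$ bits. The constants $c>0$ and $t_0$ are absolute. Constants hidden in $O(\cdot)$ may depend on the fixed parameters.

**Theorem 3:** Assume ETH. Fix an error criterion, integers $r_1>t\ge t_0$ and $r_2\ge0$, and a number $\rho<\rho_t$. No algorithm with running time $O(N^{c\sqrt t/\log t})$ guarantees $e^{**}\le\rho\,e^*$, even for matrices with $r+1$ rows.

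**Corollary 1:** Assume ETH, and use a Schatten criterion with rational $0<p\le2$. Let $t=t(r_1,r_2)$ be an integer function with $0\le t<r_1$. A polynomial time algorithm with input $X,r_1,r_2$ and guarantee $e^{**}\le\rho_te^*$ exists if and only if $t$ is bounded.

**Theorem 4:** Assume ETH. Fix a unitarily invariant norm and integers $r_1\ge2t_0$ and $r_2\ge0$. Put $t=\lfloor r_1/2\rfloor$. No algorithm with running time $O(N^{c\sqrt t/\log t})$ guarantees $e^{**}\le\max\{1,\Lambda(n)/40\}\,e^*$.

If $r_2\ge r_1$ then $\rho_0^2<2$, so the guarantees in Theorems 2 and 4 differ by a factor of at most 410.

### 5.1 Proofs

Call a set of points in $\mathbb Z^2$ *consistent* if it lies on the graph of a real polynomial of degree less than $t$. For $k>t$, the problem INT$(t,k)$ is to distinguish between the following two cases for a given finite set of points.

- YES: some $k$ points are consistent.
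- NO: no $t+1$ points are consistent.

Any $t$ points with distinct abscissas are consistent, so the NO condition is as strong as possible. This is what produces the exact factor $\rho_t$. It is also essential that the exponent in the next lemma does not depend on $k$.

**Lemma 4:** Assume ETH. There are absolute constants $c_1>0$ and $t_1$ such that, for all fixed $k>t\ge t_1$, INT$(t,k)$ cannot be solved in time $O(N^{c_1\sqrt t/\log t})$.

**Proof of Lemma 4:** We reduce from 3-SAT.

*One quadratic equation.* Write each clause as $l_1+l_2+l_3-1-s-s'=0$. Here $s,s'$ are new variables, and a literal is $y_i$ or $1-y_i$. There are now $\nu$ variables. Let $q(y)$ be the sum of the squares of these left hand sides, plus $\sum_iy_i(y_i-1)$ over all $\nu$ variables.

Every term is nonnegative on integers. If the formula is satisfiable, $q$ has a zero in $\{0,1\}^\nu$. Otherwise it has no zero in $\mathbb Z^\nu$.

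*Encoding by polynomials.* Put

$$b=\lfloor\sqrt t\rfloor,\quad h=bk,\quad \ell=\lceil\nu/(bh)\rceil,\quad \Pi=\{0,\dots,b-1\}\times\{0,\dots,h-1\}.$$

After adding unused variables, name the variables $y_{v,\pi}$ with $1\le v\le\ell$ and $\pi\in\Pi$. Add the constants $y_{0,(0,0)}=1$, and $y_{0,\pi}=0$ for all other $\pi$. Then

$$q(y)=\sum_{\pi,\pi'\in\Pi}\ \sum_{v,w=0}^\ell T^{\pi\pi'}_{vw}\,y_{v,\pi}\,y_{w,\pi'},$$

with integer coefficients whose absolute values sum to some $T=O(\nu)$. Define

$$p_v(x,\eta)=\sum_{(i,j)\in\Pi}y_{v,(i,j)}\,x^i\eta^j,$$

so that $p_0=1$. For each pair $\pi,\pi'$ consider the polynomial

$$W^{\pi\pi'}(x,\eta,x',\eta')=\sum_{v,w}T^{\pi\pi'}_{vw}\,p_v(x,\eta)\,p_w(x',\eta').\tag{7}$$

For $\pi=(i,j)$ and $\pi'=(i',j')$, let $W[\pi,\pi']$ denote the coefficient of $x^i\eta^jx'^{\,i'}\eta'^{\,j'}$ in $W$. Then (7) implies

$$q(y)=\sum_{\pi,\pi'}W^{\pi\pi'}[\pi,\pi'].\tag{8}$$

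*The instances.* A *guess* is a family of integer polynomials $W^{\pi\pi'}$, with exponents in $\Pi\times\Pi$ and coefficients in $[-T,T]$, for which the right hand side of (8) is zero. Since $|\Pi|$ is constant, there are $\nu^{O(1)}$ guesses. We build one instance for each guess.

For $1\le a\le k$, the list $\mathcal L_a$ consists of tuples $g=(g_0,\dots,g_\ell)$. Here $g_0=1$, and the other $g_v$ are polynomials of degree less than $2h$ with coefficients in $\{0,\dots,b\}$. Such a tuple is included if

$$\sum_{v,w}T^{\pi\pi'}_{vw}\,g_v(\eta)\,g_w(\eta')=W^{\pi\pi'}(\eta^a,\eta,\eta'^{\,a},\eta')\quad\text{for all }\pi,\pi'.\tag{9}$$

Put $\Delta=2h+kt+kt^2$ and $\omega=b\,(t+1)!+1$, and define

$$\Psi_{a,g}(\eta)=\sum_{v=1}^\ell\sum_{s=0}^{t-b}\eta^{\Delta(vt+s)}\,\eta^{as}g_v(\eta).$$

The instance consists of the points $(\omega^a,\Psi_{a,g}(\omega))$ with $1\le a\le k$ and $g\in\mathcal L_a$. Each point has $O(\nu)$ bits. There are $(b+1)^{2h\ell}$ candidate tuples, so the size and the construction time are at most $\nu^{O(1)}(b+1)^{2\nu/b}$.

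*A satisfiable formula gives a YES instance.* Take a zero $y\in\{0,1\}^\nu$ of $q$, and the guess defined by (7). For each $a$ the tuple $g_v(\eta)=p_v(\eta^a,\eta)$ belongs to $\mathcal L_a$. The $k$ corresponding points lie on the graph of

$$\sum_{v=1}^{\ell}\sum_{s=0}^{t-b}\omega^{\Delta(vt+s)}\,x^s\,p_v(x,\omega),$$

which has degree less than $t$.

*An unsatisfiable formula gives only NO instances.* Suppose that for some guess there are $t+1$ consistent points. Their abscissas are distinct, so they come from tuples $g^a\in\mathcal L_a$, where $a$ ranges over a set $A$ of size $t+1$. We construct an integer zero of $q$.

Expanding along the last column, write

$$\det\big(1,\eta^a,\dots,\eta^{a(t-1)},z_a\big)_{a\in A}=\sum_{a\in A}C_a(\eta)\,z_a.\tag{10}$$

Each $C_a$ is a signed sum of $t!$ monomials of degree at most $kt^2$. By consistency, the polynomial

$$\sum_aC_a\Psi_{a,g^a}=\sum_{v,s}\eta^{\Delta(vt+s)}\sum_aC_a\,\eta^{as}g^a_v$$

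vanishes at $\eta=\omega$.

The inner sums have degree less than $\Delta$, so different pairs $(v,s)$ contribute to different powers of $\eta$. All coefficients are smaller than $\omega$ in absolute value. Such an integer polynomial can vanish at $\omega$ only if it is zero, since otherwise $\omega$ would divide its lowest nonzero coefficient. Therefore

$$\sum_{a\in A}C_a\,\eta^{as}g_v^a=0\qquad(1\le v\le\ell,\ \ 0\le s\le t-b).\tag{11}$$

Let $\mathbb Z((\eta))$ be the ring of formal Laurent series with integer coefficients. The differences $\eta^a-\eta^{a'}$ with $a\ne a'$ are units in this ring. Lagrange interpolation therefore gives polynomials $p_v\in\mathbb Z((\eta))[x]$, of degree at most $t$ in $x$, with

$$p_v(\eta^a,\eta)=g^a_v(\eta)\qquad(a\in A).$$

In particular $p_0=1$.

Suppose that some $p_v$ has degree $d\ge b$ in $x$. With $s=t-d$, the polynomial $x^sp_v$ has degree exactly $t$. By (10), the sum in (11) is then its leading coefficient times a nonzero Vandermonde determinant. This is a contradiction, so every $p_v$ has degree less than $b$.

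For these $p_v$ and the guessed $W^{\pi\pi'}$, the difference between the two sides of (7) has the form

$$\sum_{0\le i,i'<b}F_{ii'}\,x^ix'^{\,i'}.$$

The coefficients $F_{ii'}$ lie in the integral domain $\mathbb Z[[\eta,\eta']][\eta^{-1},\eta'^{-1}]$. By (9),

$$\sum_{i,i'}F_{ii'}\,(\eta^i\eta'^{\,i'})^a=0\qquad(a\in A).$$

Take $b^2\le t$ of these equations. Their determinant is a polynomial in $\eta,\eta'$. At $\eta=2$, $\eta'=2^b$ it is a generalized Vandermonde determinant with distinct positive nodes and distinct exponents, which is nonzero by Descartes' rule of signs. Hence all $F_{ii'}$ vanish, and (7) holds.

For $(i,j)\in\Pi$, let $y_{v,(i,j)}$ be the coefficient of $x^i\eta^j$ in $p_v$. These numbers are integers. Comparing coefficients in (7) gives (8), regardless of the coefficients of $p_v$ outside $\Pi$. Thus $q(y)=0$, and the formula is satisfiable.

*Running time.* An $O(N^\kappa)$ algorithm for INT$(t,k)$, with $\kappa\ge1$, decides 3-SAT in time $\nu^{O(1)}(b+1)^{2\kappa\nu/b}$. ETH forces $\kappa\ge\xi b/(2\log_2(b+1))$, which proves the lemma. ■

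The next lemma turns interpolation instances into HLR instances. A *base* is a pair of integer matrices $U,E$, each with $n_0$ columns, where $U$ has $r-t$ independent rows and $E\ne0$. Define

$$\mu=\inf_B\{\Theta(E-BU):\ E-BU\text{ has at least }r_1-t\text{ zero columns}\}.$$

**Lemma 5:** Fix $1\le t<r_1$, $r_2\ge0$, and a rational $0<\delta\le1$. Suppose that $E$ has one row or that $\Theta$ is a norm. From a base and $M$ points with at least $t$ distinct abscissas, one can compute a rational matrix $X$ with the following properties. It has $n_0$ base columns, one column for each point, and $r$ more rows than $E$. Moreover:

a. If some $r_1$ points are consistent, then $e^*\le(1+\delta)\Theta(E)$.

b. Every goal $S$ with $f(S)<\mu/(1+\delta)$ contains the columns of $t+1$ consistent points.

The running time is polynomial, with an absolute exponent.

**Proof of Lemma 5:** Let the points be $(\alpha_j,\gamma_j)$, and let $\gamma$ be the row vector of ordinates. Define the matrices

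$$G_1=(\alpha_j^i)_{0\le i<t,\ j\le M},\qquad G_2=(\alpha_j^i)_{t\le i<r,\ j\le M}.$$

Let $N$ be the total input size. By Cramer's rule we can fix an integer $\Omega=2^{O(N)}$ that bounds all of the following.

- The norms $\|E\|$, $\|U^+\|$, and $\|G_2\|$.
- The value $\mu$. To see this, take $B=E_JU_J^{-1}$ with $U_J$ invertible.
- The norm $\|\gamma-y^TG_1\|$, whenever $y$ is the coefficient vector of a polynomial of degree less than $t$ through $t$ of the points.
- For each inconsistent set of $t+1$ points, the norm of some integer vector $z$ supported on that set with $G_1z=0$ and $\gamma z\ne0$.

Put $\epsilon_1=\delta/\Omega$ and $\epsilon_2=\epsilon_1/(4\Omega^4)$, and define

$$\tilde U=\begin{pmatrix}0&G_1\\U&\epsilon_2G_2\end{pmatrix},\qquad\tilde E=[\,E\mid\epsilon_1\mathbf e_1\gamma\,],\qquad X=\begin{pmatrix}L\tilde U\\\tilde E\end{pmatrix}.$$

The $r$ rows of $\tilde U$ are independent. We choose $L$ to be an integer of $O(N)$ bits with

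$$L\ge2\|\tilde U^+\|\,(\|\tilde E\|+\Omega)/\delta.$$

a. Let $S$ index $r_1$ consistent points, and let $y$ be the coefficient vector of their polynomial. With $\tilde B=[\,\epsilon_1\mathbf e_1y^T\mid0\,]$, the matrix

$$D=\tilde E-\tilde B\tilde U=[\,E\mid\epsilon_1\mathbf e_1(\gamma-y^TG_1)\,]$$

vanishes on $S$. Thus $F=\binom{LI}{\tilde B}$ satisfies $X-F\tilde U=\binom0D$ and $F\tilde U_S=X_S$.

The columns of $\tilde U_S$ are independent, since up to row scaling it is a Vandermonde matrix with distinct nodes. Completing them to a basis as in Lemma 1 shows that $F\tilde U$ is an HLR with selection $S$. Since $\Theta(E)\ge\|E\|\ge1$,

$$e^*\le\Theta(D)\le\Theta(E)+\delta\le(1+\delta)\Theta(E).$$

b. Project $X$ on the span of $X_S$ and the optimal $V$. Let $R=\binom{R_1}{R_2}$ be the residual, split in the same way as $X$. Then $R$ vanishes on $S$, the rank of $X-R$ is at most $r$, and $\|R\|\le\Theta(R)\le f(S)\le\Omega$. By the choice of $L$,

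$$\sigma_r(L\tilde U-R_1)\ge(\|\tilde E\|+\Omega)/\delta.$$

So the first $r$ rows of $X-R$ span its row space, and

$$\tilde E-R_2=C(L\tilde U-R_1)\quad\text{with}\quad\|C\|\le\delta.$$

Write $LC=[B_1|B_2]$, where $B_1$ has $t$ columns. The matrix

$$D=\tilde E-[B_1|B_2]\,\tilde U=[-C\,|\,I]\,R$$

vanishes on $S$ and satisfies $\Theta(D)\le(1+\delta)f(S)<\mu$.

The base columns of $D$ form the matrix $E-B_2U$. By the definition of $\mu$, fewer than $r_1-t$ of them are zero. Hence $S$ contains at least $t+1$ point columns. We also get $\|B_2\|\le(\|E\|+\mu)\|U^+\|\le2\Omega^2$.

Suppose that $t+1$ of the selected points are inconsistent, and take the corresponding vector $z$. Multiplying the point columns of $D$ by $z$ gives

$$\epsilon_1\mathbf e_1\,\gamma z=\epsilon_2B_2G_2z.$$

The left hand side has norm at least $\epsilon_1$, since $\gamma z$ is a nonzero integer. The right hand side has norm at most $2\Omega^4\epsilon_2=\epsilon_1/2$. This is a contradiction. ■

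**Proof of Theorem 3:** Take $U=[\,I_{r-t}\mid-\mathbf 1\,]$, and let $E$ be the row of $r+1-t$ ones. For every $B$ the entries of $E-BU$ sum to $r+1-t$. If $r_1-t$ of them are zero, at most $r_2+1$ are nonzero. By the Cauchy–Schwarz inequality,

$$\mu\ge\frac{r+1-t}{\sqrt{r_2+1}}=\rho_t\,\Theta(E).$$

Choose $\delta$ with $(1+\delta)^2\rho<\rho_t$. Given an instance of INT$(t,r_1)$, answer NO if it has fewer than $t$ distinct abscissas. Otherwise build $X$ by Lemma 5, and run the assumed algorithm. Answer YES exactly when its selection contains $t+1$ consistent points.

This procedure rejects every NO instance. On a YES instance, Lemma 5a gives

$$f(S)\le\rho(1+\delta)\Theta(E)<\mu/(1+\delta),$$

so Lemma 5b shows that it accepts. The reduction has an absolute polynomial exponent. For $c$ small enough and $t_0$ large enough, this contradicts Lemma 4. ■

**Proof of Corollary 1:** Suppose that $t$ is unbounded and that an algorithm runs in time $O(N^\kappa)$. Fix $r_1,r_2$ for which $t$ is sufficiently large in terms of $\kappa$. Since $\rho_t<\rho_{t-1}$, Theorem 3 with $t-1$ gives a contradiction.

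Now suppose that $t<T$ always, and put $t'=\min(T,r_1)>t$. Pick a node of depth $t'$ with the smallest $f$, and repeatedly move to a child with the smallest $f$. By Proposition 1 and Lemma 2, the result is within the factor $\rho_{t'}$.

The matrices $Y$ of Proposition 1 are rational and of polynomial size. Their ranks can be computed exactly, and their nonzero singular values are at least $2^{-{\rm poly}(N)}$. Hence $f$ can be computed with exponentially small relative error in polynomial time. The loss in the at most $r_1$ choices is absorbed by $\rho_t/\rho_{t'}\ge\sqrt{1+1/r}$. ■

**Proof of Theorem 4:** If $\Lambda(n)\le40$ for all $n$, the assumed algorithm is exact and Theorem 3 applies. Otherwise $\Lambda(n)>40$ for all large $n$, since $\Lambda$ is nondecreasing.

Consider an instance of INT$(t,r_1)$ with $M$ points. Instances with bounded $M$ can be solved directly, so assume $M\ge2r$ and $\Lambda(3M)>40$.

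*A base for each sequence.* Let $\tau_1\ge\dots\ge\tau_M$ be positive integers, and put $b=r-t$. The base has $2M$ columns, indexed by $(j,\pm)$. Column $(j,\pm)$ of $U$ is $\tau_j\mathbf e_{j\bmod b}$, and that of $E$ is $\pm\tau_j\mathbf e_j$. The matrix $X$ then has $n=3M$ columns, and

$$EU^T=0,\qquad\Theta(E)=\sqrt2\,\Theta(\operatorname{diag}\tau),\qquad UU^T\succeq2\lambda_\tau I.$$

The last relation holds because $\tau$ is nonincreasing, so the sum of $\tau_j^2$ over each residue class is at least $\frac1b\sum_{j>b}\tau_j^2\ge\lambda_\tau$.

Column $(j,\pm)$ of $D=E-BU$ is zero only if $B\mathbf e_{j\bmod b}=\pm\mathbf e_j$. Different zero columns must therefore have different residues. If there are $r_1-t$ of them, then $B$ has $r_1-t\ge r_1/2$ orthonormal columns. Since $DD^T\succeq2\lambda_\tau BB^T$,

$$\mu\ge\sqrt{2\lambda_\tau}\,\Theta(I_{r_1-t})\ge\tfrac12\Lambda_\tau\,\Theta(E).\tag{12}$$

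*A short list of sequences.* Take a sequence attaining $\Lambda(3M)$, and keep its first $M$ entries. This retains at least the fraction $(M-r)/(3M-r)\ge1/5$ of $\lambda_\tau$. Scale it so that $\tau_1=2^s$, where $s=\lceil\log_2M\rceil$. Then apply three steps.

1. Raise every entry below 1 to 1.
2. Round every entry up to a power of two.
3. Replace $\tau_j$ with $\tau_{2^{\lfloor\log_2j\rfloor}}$.

No step decreases $\lambda_\tau$, and each at most doubles $\Theta(\operatorname{diag}\tau)$. For the first step this uses $M\le\tau_1$. For the third it uses $\tau_{2^{\lfloor\log_2j\rfloor}}\le\tau_{\lceil j/2\rceil}$.

The resulting sequence has $\Lambda_\tau\ge\Lambda(n)/(8\sqrt5)$. By (12), its base satisfies $\mu\ge\Lambda(n)\Theta(E)/36$. The sequence is described by at most $s+1$ nonincreasing exponents from $\{0,\dots,s\}$. There are only $O(M^2)$ such descriptions, and they do not depend on $\Theta$.

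*The reduction.* For each description, apply Lemma 5 with $\delta=1/20$ and run the assumed algorithm. Answer YES exactly when some output contains $t+1$ consistent points. Every NO instance is rejected. Every YES instance is accepted, by Lemma 5 and the inequality $36(1+\delta)^2<40$. After adjusting the absolute constants $c$ and $t_0$, this contradicts Lemma 4. ■

## 6 Relationship to previous work

The subsets graph is from Arai et al. (2016), and the function $f$ is from He et al. (2019). Weights that depend on the depth go back to Pohl (1973), and the proof of Theorem 1a is the classical weighted A* argument. Enumerating small subsets before a greedy completion is also a known device (Sahni 1975). What is particular to the weights (3) is that they prevent backtracking and, by Theorem 3, give the best possible polynomial time factors.

The correction in Lemma 1 and the Frobenius form of the one-step estimate in Lemma 2 are due to Osinsky (2023). The averaging weights in Lemma 2 are the sampling probabilities of Cortinovis and Kressner (2024). We do not claim the Frobenius factor $\rho_0$ as new. Theorem 1 extends the estimate to concave criteria and gives the smaller factors $\rho_t$ relative to $e^*$. For $r_1=r_2$, Theorem 2 improves the spectral factor implicit in Osinsky's proof from order $\sqrt n$ to order $\sqrt{n/r}$.

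Lemma 3 is a form of the barrier method of Spielman and Srivastava (2012). With $k$ in place of $k-1$, its existence statement follows from Ravichandran (2016). Controlling the leading subspace and the residual together follows Boutsidis, Drineas, and Magdon-Ismail (2014). The shift $\lambda_\tau$ is of the kind used for ridge leverage scores (Cohen, Musco, and Musco 2017).

The hardness results of Shitov and of Çivril exclude exact algorithms and approximation schemes for $r_2=0$, but do not identify the attainable factor. The base in Theorem 3 is a version of the simplex example of Deshpande et al. (2006). The problem INT is a gap version of a special case of the maximum feasible subsystem problem, whose exact version was studied, with the dimension as a parameter, by Giannopoulos et al. (2009).

Lemma 4 combines several earlier ideas. Quadratic constraints are checked through polynomial identities as in Gennaro et al. (2013). Short advice is enumerated as in Abboud, Rubinstein, and Williams (2017). Variables are grouped into vectors as in Guruswami et al. (2024). The maps $p\mapsto p(\eta^a,\eta)$ are the projections of discrete tomography (Katz 1978). Their use here makes the exponent independent of $k$.

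## 7 Concluding remarks

The additive guarantee for hybrid low rank search can be replaced by the relative guarantee $\rho_t$. For the Frobenius norm, the nuclear norm, and the other Schatten criteria with $p\le2$, each additional factor of $n$ in the search effort removes one unit from the numerator of $\rho_t^2$. Under ETH, no polynomial time algorithm removes an unbounded number of units.

Two gaps remain. The exponent of the running time needed for $\rho_t$ is located only between $\Omega(\sqrt t/\log t)$ and $t+O(1)$. For general norms with $r_2$ much smaller than $r_1$, Theorems 2 and 4 differ by a factor of order $\rho_0^2$.
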